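\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Hem}{\mathcal{H}}
\newcommand{\row}[2]{\ensuremath{(#1)_{#2}}}

\title{Minimum Identifying Code Sets of the Soccer Ball Graph\\ Without a Computer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the Earth is divided into regions like the 32 patches of a soccer ball, and that
a satellite detects events in its own region and in the adjacent ones. A placement of
satellites that detects every event and determines its region is an \emph{Identifying Code
Set} (ICS) of the \emph{Soccer Ball Graph} (SBG). Latour, Sen, Basu, Zhou and Meel showed that
a minimum ICS of the SBG has ten nodes, and that there are exactly 26 minimum ICSes. Both
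proofs rely on a pseudo-Boolean solver. We prove both statements by hand. The lower bound of
ten takes less than a page. The count is a longer case analysis, in which we compare opposite
hemispheres of the ball.
\end{abstract}

\section{Introduction}

A flood or a conflict in one part of the world leaves traces in the surrounding areas. A
satellite that watches one region therefore learns something about its neighbors, and events
can be located with fewer satellites than regions. Latour, Sen, Basu, Zhou and
Meel~\cite{LSB+24} study this in a model whose regions are the 12 pentagons and 20 hexagons of
a soccer ball. Every region must alert a nonempty set of satellites, and different regions must
alert different sets.

Their main result is that \emph{ten} satellites are necessary and sufficient. They also show
that there are \emph{exactly} 26 ways to place ten. By hand, they construct the 26 placements
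and obtain the lower bound nine. To exclude nine, they encode the problem in 273
pseudo-Boolean constraints and verify a machine-generated refutation of 3884 lines. A further
series of solver calls shows that their list of placements is complete.

In this work we replace both computations by elementary arguments. For the lower bound, divide
each region equally among the satellites that it alerts. A satellite receives at most $7/2$
regions, unless it is on a hexagon and has no satellite next to it. As
$9\cdot\frac72<32$, only this one configuration needs examination. For the count, we show that
a placement either has five satellites in each hemisphere centered at a hexagon, and is then
centrally symmetric, or has at most four in one of them. The two alternatives give 6 and 20
placements, respectively.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:problem} sets up the
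problem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and the lower bound; a
reader who wants only the number ten may stop there. Section~\ref{sec:count} counts the minimum
codes, and Section~\ref{sec:conclusion} concludes. No proof relies on a computation or on a
result from the cited papers.

\section{Related Work}\label{sec:related}

We first place the problem in the literature, and then give the sources of our methods.

\subsection{Identifying Codes}

Identifying codes are due to Karpovsky, Chakrabarty and Levitin~\cite{KCL98}. Charon, Hudry and
Lobstein~\cite{CHL03} showed that minimizing their size is NP-hard, and Hudry, Junnila and
Lobstein~\cite{HJL24} survey much of the later work. Bounds for the soccer ball were studied by
Sen et al.~\cite{SGB+19}. The exact values are from~\cite{LSB+24}, and we know of no earlier
proof of either value by hand.

\subsection{Shares and Hemispheres}

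The division of regions among satellites is Slater's method of \emph{shares}~\cite{Sla02}. The
estimate in Lemma~\ref{lem:share} is of a standard kind; compare
Junnila~\cite[Lemma~2.1]{Jun12}. Sampaio~\cite{Sam26} recently applied related discharging
arguments to the Archimedean grids.

From~\cite{LSB+24} we take the 26 codes, the use of distinguishing sets, the count of total
signature length, and the idea of bounding the number of codewords in half of the ball. The
halves used there are centered at pentagons, whereas ours are mostly centered at hexagons.
Lemma~\ref{lem:balanced} is a discrete analog of the classical fact that a measure on the
sphere with equal mass on opposite hemispheres is centrally symmetric; see, e.g.,
Lyons~\cite{Lyo19}.

\section{Problem Formulation}\label{sec:problem}

We recall the definitions, and then label the graph in a way that displays its symmetry.

\subsection{Identifying Code Sets}

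Let $N^+(v)$ be the closed neighborhood of a node $v$. We say that $w$ \emph{sees} $v$ if
$w\in N^+(v)$. Given a set $C$ of nodes, called \emph{codewords}, the \emph{signature} of $v$
is $I(v):=N^+(v)\cap C$.

\begin{definition}
The set $C$ is an \emph{Identifying Code Set} (ICS) if all signatures are nonempty and pairwise
distinct. A \emph{Minimum Identifying Code Set} (MICS) is an ICS of least cardinality.
\end{definition}

Nonemptiness is the standard requirement. In~\cite{LSB+24} it is imposed in the coloring
formulation and in the encoding from which the results are derived.

Equivalently, $C$ meets every $N^+(v)$ and every \emph{distinguishing set}
$N^+(u)\,\triangle\,N^+(v)$, $u\ne v$. Since an $n$-set has only $n$ singletons, we also have
the following count:
\begin{equation}\tag{$*$}\label{eq:count}
\text{$t$ distinct nonempty subsets of an $n$-set have total size at least $2t-n$.}
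\end{equation}
Equality requires that the subsets be all $n$ singletons and $t-n$ pairs.

\subsection{The Soccer Ball Graph}

\begin{definition}
The \emph{Soccer Ball Graph} (SBG) has the 32 patches of the soccer ball as nodes. Two nodes
are adjacent if the patches have a common side.
\end{definition}

The hexagons are the vertices of a dodecahedron, and each pentagon is a face, joined to its
five vertices. Adjacent nodes have two common neighbors. Two pentagons are \emph{close} if they
have a common neighbor; closeness is the graph of the icosahedron. The symmetries of the
dodecahedron are transitive on hexagons, on pentagons, on adjacent pairs of hexagons, and on
close pairs of pentagons.

Table~\ref{tab:graph} lists the nodes in layers $L_0,\dots,L_5$, by distance from a hexagon
$o$. Hexagons have lowercase names and pentagons uppercase names. Throughout,
$\{i,j,k\}=\{1,2,3\}$, and every permutation of the indices is a symmetry. The antipodal map
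$v\mapsto\bar v$ is
\[
o\leftrightarrow e,\qquad a_i\leftrightarrow d_i,\qquad b_{ij}\leftrightarrow c_{kj},\qquad
P_i\leftrightarrow S_i,\qquad Q_i\leftrightarrow R_i.
\]

\begin{table}[ht]
\centering
\caption{The SBG, with the north on the left and the south on the right.}\label{tab:graph}
\begin{tabular}{lll@{\qquad}lll}
\toprule
Layer & Node & Neighbors & Layer & Node & Neighbors\\
\midrule
$L_0$ & $o$ & $a_1,a_2,a_3,P_1,P_2,P_3$ & $L_5$ & $e$ & $d_1,d_2,d_3,S_1,S_2,S_3$\\
$L_1$ & $a_i$ & $o,b_{ij},b_{ik},P_j,P_k,Q_i$ & $L_4$ & $d_k$ & $e,c_{ij},c_{ji},S_i,S_j,R_k$\\
 & $P_k$ & $o,a_i,a_j,b_{ij},b_{ji}$ & & $S_i$ & $e,d_j,d_k,c_{ij},c_{ik}$\\
$L_2$ & $b_{ij}$ & $a_i,b_{ji},c_{ij},P_k,Q_i,R_k$ & $L_3$ & $c_{ij}$ & $d_k,c_{ik},b_{ij},S_i,R_k,Q_i$\\
 & $Q_i$ & $a_i,b_{ij},b_{ik},c_{ij},c_{ik}$ & & $R_k$ & $d_k,c_{ij},c_{ji},b_{ij},b_{ji}$\\
\bottomrule
\end{tabular}
\end{table}

The \emph{hemisphere} $\Hem(v)$ consists of the 16 nodes at distance at most two from $v$. For
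every $v$, the sets $\Hem(v)$ and $\Hem(\bar v)$ partition the nodes. We call $\Hem(o)$ the
\emph{north} and $\Hem(e)$ the \emph{south}. The hemisphere of a pentagon $p$ consists of $p$,
its five neighbors, five \emph{outer} hexagons (each seeing one neighbor of $p$), and five
close pentagons (each seeing two).

The \emph{rim} is the 6-cycle $a_1P_3a_2P_1a_3P_2$ formed by $L_1$. Only northern nodes see
nodes of $N^+(o)$. A rim node sees $o$ and three consecutive rim nodes. Within $N^+(o)$, the
node $Q_i$ sees only $a_i$, and $b_{ij}$ sees only the ends of the rim edge $a_iP_k$; we say
that $b_{ij}$ \emph{sits on} this edge. The antipodal statements hold for $N^+(e)$.

Table~\ref{tab:sets} lists some sets that every ICS must meet. Each row is read off from
Table~\ref{tab:graph}. We cite a row by its number and indices. For example, \row{9}{12} is the
set $\{a_1,b_{13},R_3,d_3,S_1\}$. Usually we will know that the northern part of a row contains
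no codeword, and conclude that the southern part contains one.

\begin{table}[ht]
\centering
\caption{One closed neighborhood and twelve distinguishing sets.}\label{tab:sets}
\begin{tabular}{llll}
\toprule
Row & Purpose & Northern part & Southern part\\
\midrule
\row{1}{i}   & see $Q_i$                & $a_i,b_{ij},b_{ik},Q_i$ & $c_{ij},c_{ik}$\\
\row{2}{i}   & separate $a_i,Q_i$       & $o,P_j,P_k$             & $c_{ij},c_{ik}$\\
\row{3}{ij}  & separate $a_i,b_{ij}$    & $o,P_j,b_{ik},b_{ji}$   & $c_{ij},R_k$\\
\row{4}{ij}  & separate $P_k,b_{ij}$    & $o,a_j,Q_i$             & $c_{ij},R_k$\\
\row{5}{k}   & separate $b_{ij},b_{ji}$ & $a_i,a_j,Q_i,Q_j$       & $c_{ij},c_{ji}$\\
\row{6}{ij}  & separate $b_{ij},Q_i$    & $P_k,b_{ik},b_{ji}$     & $c_{ik},R_k$\\
\row{7}{ij}  & separate $b_{ij},R_k$    & $a_i,P_k,Q_i$           & $c_{ji},d_k$\\
\row{8}{ij}  & separate $b_{ij},c_{ij}$ & $a_i,P_k,b_{ji}$        & $c_{ik},d_k,S_i$\\
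\row{9}{ij}  & separate $Q_i,c_{ij}$    & $a_i,b_{ik}$            & $R_k,d_k,S_i$\\
\row{10}{ij} & separate $c_{ij},R_k$    & $Q_i,b_{ji}$            & $c_{ik},c_{ji},S_i$\\
\row{11}{i}  & separate $c_{ij},c_{ik}$ & $b_{ij},b_{ik}$         & $R_j,R_k,d_j,d_k$\\
\row{12}{ij} & separate $c_{ij},S_i$    & $Q_i,b_{ij}$            & $R_k,d_j,e$\\
\row{13}{k}  & separate $R_k,d_k$       & $b_{ij},b_{ji}$         & $S_i,S_j,e$\\
\bottomrule
\end{tabular}
\end{table}

\section{Upper Bound of MICS of SBG}\label{sec:upper}

A \emph{ring code} consists of the ten neighbors of two antipodal pentagons. The \emph{claw
code} of a hexagon $h$ consists of $h$, its three hexagonal neighbors, and the six pentagons
outside $\Hem(h)$. There are 6 ring codes and 20 claw codes. They are the codes
of~\cite{LSB+24}, where they form Classes I and IV, and Classes II and III, respectively.

\begin{theorem}\label{thm:upper}
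The 26 ring and claw codes are ICSes of the SBG of cardinality ten.
\end{theorem}

\begin{proof}
The neighbors of a pentagon $p$ form a 5-cycle, and together they see exactly the nodes of
$\Hem(p)$. In a ring code, the signatures of these 16 nodes are the whole cycle and its 15 arcs
of one, two or three nodes. The same holds at $\bar p$ with the other cycle.

In the claw code of $o$, the signatures are as follows, and they are all different.
\[
\begin{array}{lllll}
o:\{o,a_1,a_2,a_3\}, & a_i:\{o,a_i\}, & P_k:\{o,a_i,a_j\}, & b_{ij}:\{a_i,R_k\}, & Q_i:\{a_i\},\\
e:\{S_1,S_2,S_3\}, & d_k:\{R_k,S_i,S_j\}, & S_i:\{S_i\}, & c_{ij}:\{R_k,S_i\}, & R_k:\{R_k\}.
\end{array}
\]
The other claw codes are its images under symmetries.
\end{proof}

\section{Lower Bound of MICS of SBG}\label{sec:lower}

Let $C$ be an ICS of the SBG. Call a codeword \emph{isolated} if no codeword is adjacent to it.

\begin{lemma}\label{lem:share}
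If no hexagonal codeword is isolated, then $|C|\ge10$.
\end{lemma}

\begin{proof}
The share of a codeword $w$ is $\sum_{v\in N^+(w)}1/|I(v)|$. The shares add up to 32. At most
one node has signature $\{w\}$, so a pentagon has share at most $1+\frac52=\frac72$.

Let $w$ be a hexagonal codeword, and $w'$ a codeword adjacent to it. Four nodes see both $w$
and $w'$, and at most one of them has signature exactly $\{w,w'\}$. These four contribute at
most $\frac12+3\cdot\frac13$ to the share of $w$. The other three nodes of $N^+(w)$ contribute
at most $1+2\cdot\frac12$. So this share is also at most $\frac72$, and $|C|\ge64/7>9$.
\end{proof}

\begin{lemma}\label{lem:isolated}
If some hexagonal codeword is isolated, then $|C|\ge10$.
\end{lemma}

\begin{proof}
Let this codeword be $o$, and suppose that $|C|\le9$. Let $n$ be the number of codewords in
$L_2$ and $m$ the number in the south, so that $n+m\le8$. Since $I(o)=\{o\}$, the six rim nodes
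see distinct nonempty sets of codewords of $L_2$. Each of these codewords sees at most two rim
nodes. By~\eqref{eq:count}, $2n\ge12-n$, so $n\ge4$.

The seven nodes of $N^+(e)$ see only southern codewords, so $m\ge3$. If $m=3$, all seven
nonempty subsets occur as their signatures. Each southern codeword then sees four nodes of
$N^+(e)$, so none lies in $L_3$. Now $L_2$ induces a 9-cycle $v_0\dots v_8$, and only $v_{t-1}$
or $v_{t+2}$ can separate $v_t$ from $v_{t+1}$. Hence each triple $\{v_t,v_{t+3},v_{t+6}\}$
contains two codewords, and $n\ge6$, a contradiction.

So $n=m=4$, and equality holds in~\eqref{eq:count}. The four codewords of $L_2$ thus sit on
four rim edges, each of which has one private end and one shared end. These edges form two
disjoint paths on three nodes. The midpoints are opposite on the rim, say $a_3$ and $P_3$. The
northern codewords are then $o,b_{12},b_{21},b_{31},b_{32}$. By \row{5}{3}, \row{9}{12},
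\row{7}{31} and \row{7}{32}, the four southern codewords lie one in each of
\[
\{c_{12},c_{21}\},\qquad\{R_3,d_3,S_1\},\qquad\{c_{13},d_2\},\qquad\{c_{23},d_1\}.
\]
In particular $c_{32},S_3\notin C$. But then \row{10}{31} forces $c_{13}\in C$ and \row{8}{31}
forces $d_2\in C$, so the third set contains two codewords, a contradiction.
\end{proof}

\begin{theorem}\label{thm:ten}
A MICS of the SBG has cardinality ten.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:upper} with Lemmas~\ref{lem:share} and~\ref{lem:isolated}.
\end{proof}

\section{Counting the Minimum Codes}\label{sec:count}

We now show that Theorem~\ref{thm:upper} lists all solutions.

\begin{theorem}\label{thm:26}
The SBG has exactly 26 ICSes of cardinality ten: the ring codes and the claw codes.
\end{theorem}

For the rest of this section, $C$ is an ICS with $|C|=10$. Call $C$ \emph{balanced} if the
hemisphere of every hexagon contains exactly five codewords.

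\subsection{Unbalanced Codes}

If $C$ is not balanced, we may choose $o$ so that $K:=C\cap\Hem(o)$ has at most four nodes. We
first list the candidates for $K$, and then try to complete each one in the south.

\begin{lemma}\label{lem:north}
If $|K|\le4$, then, up to permuting the indices, one of the following holds:
\begin{itemize}
\item[(a)] $|K|=4$ and $K\subseteq N^+(o)$;
\item[(b)] $K$ is $\{P_1,P_2,P_3\}$, $\{P_1,P_2,P_3,b_{12}\}$ or $\{P_2,P_3,b_{12},b_{32}\}$;
\item[(b$'$)] $K$ is $\{a_1,a_2,a_3\}$, $\{a_1,a_2,a_3,b_{12}\}$ or $\{a_1,a_2,a_3,Q_1\}$;
\item[(c)] $K=\{P_1,P_2,P_3,Q_1\}$;
\item[(d)] $K=\{a_1,a_2,b_{12},b_{32}\}$;
\item[(e)] $K=\{a_2,P_2,b_{12},b_{32}\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the rim as $r_0\dots r_5$, starting anywhere. A node \emph{cuts} a rim edge if it sees
exactly one of its ends. Every rim edge must be cut by a codeword. A rim node cuts just one
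pair of opposite edges, and no node of $L_2$ cuts two opposite edges.

Suppose that (a) fails. The nodes of $K\setminus\{o\}$ separate the seven nodes of $N^+(o)$, so
there are at least three of them. If there are exactly three, each sees at least three of the
seven nodes and so lies on the rim; then $K$ consists of these three. Otherwise $K$ has four
nodes in $L_1\cup L_2$. At least one is on the rim, to see $o$, and at least one is in $L_2$.

\emph{One rim codeword.} Every rim node must see a codeword of $L_2$, or its signature would be
empty or equal to $I(o)$. So the three codewords of $L_2$ sit on a perfect matching of the rim.
They cut none of its three edges, and the rim codeword cannot cut all three.

\emph{Three rim codewords.} At most one codeword is in $L_2$, so the rim codewords must cut all
three pairs of opposite edges. They are therefore consecutive or alternating. If they are
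$r_0,r_1,r_2$, a fourth codeword must see $r_1$, to separate it from $o$, and must also see
$r_4$. This is impossible. Alternating triples give (b), (b$'$) or (c).

\emph{Two rim codewords.} If they are $r_0,r_1$, both codewords of $L_2$ are needed to separate
$o,r_0,r_1$, and then no codeword sees $r_3$. If they are $r_0,r_3$, both are needed to
separate $r_5,r_0,r_1$ and also to separate $r_2,r_3,r_4$, so they sit on $r_1r_2$ and
$r_4r_5$. If they are $r_0,r_2$, one codeword of $L_2$ must see $r_1$ and the other $r_4$, and
together they must cut $r_5r_0$ and $r_2r_3$. So they sit on $r_0r_1$ and $r_3r_4$, or on
$r_1r_2$ and $r_4r_5$.

Thus the two rim codewords are nonadjacent, and the other two sit on opposite edges. We may
take the latter to be $b_{12},b_{32}$. To cut $a_1P_3$ we then need $a_2$ or $P_2$. Up to
exchanging the indices 1 and 3, this gives (d), (e) or the last set in (b).
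\end{proof}

\begin{lemma}\label{lem:claw}
If $C$ is not balanced, it is a claw code.
\end{lemma}

\begin{proof}
We go through the cases of Lemma~\ref{lem:north}. The south contains $10-|K|$ codewords, at
least one of them in $N^+(e)$.

First consider row (10) when $C\cap L_2=\emptyset$. The southern node $S_i$ meets \row{10}{ij}
and \row{10}{ik}, while $c_{ij}$ meets \row{10}{ik} and \row{10}{ji}. The two index pairs of
$c_{ij}$ lie in the same one of the classes $\{12,23,31\}$ and $\{21,32,13\}$. So the six sets
require at least three codewords of type $c$ or $S$, and at least four if none is of type $S$.
If there are exactly three, they meet each set once, and so they are
\begin{equation}\tag{$\dagger$}\label{eq:triples}
\{S_1,S_2,S_3\}\quad\text{or}\quad\{S_k,c_{ij},c_{ji}\}\text{ for some $k$.}
\end{equation}

\emph{Case (a).} At least three codewords are of type $R$, $d$ or $e$, by (11) if $e\in C$ and
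by \row{12}{12}, \row{12}{23}, \row{12}{31} otherwise. So there are exactly three, and the
other three southern codewords are as in~\eqref{eq:triples}.

If $e\notin C$, then (13) requires two $S$'s. So all the $S$'s and none of the $c$'s are
codewords. Now (1) gives $a_1,a_2,a_3\in K$, (2) shows that the fourth node of $K$ is $o$, and
(6) gives all the $R$'s. This is the claw code of $o$.

If $e\in C$, we may assume that $R_3,d_3\notin C$. Then $a_1\in C$: use \row{9}{12} if
$S_1\notin C$, and \row{1}{1} with~\eqref{eq:triples} if $S_1\in C$. Likewise $a_2\in C$.
By~\eqref{eq:triples}, $c_{13}$ and $c_{23}$ are not both codewords, so \row{6}{12} or
\row{6}{21} gives $P_3\in C$. The fourth node of $K$ is not $o$, since otherwise $I(o)=I(P_3)$.
If $c_{12},c_{21}\in C$, then \row{1}{3} and \row{2}{3} require both $a_3$ and one of
$P_1,P_2$. Otherwise neither is a codeword, and \row{3}{12} and \row{3}{21} require both $P_2$
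and $P_1$. Either way $|K|\ge5$, a contradiction.

\emph{Cases (b) and (b$'$).} In (b), rows (4) and (5) require two codewords in
$\{c_{ij},c_{ji},R_k\}$ for each $k$. In (b$'$), rows (2), (3) and (6) require two in
$\{c_{ij},c_{ik},R_k\}$ for each of $ij=12,23,31$. In both cases $L_3$ contains six codewords.
Hence $|K|=3$, and $N^+(e)$ contains just one codeword, which is $e$ by (13). By (10) and (11),
the six are four $c$'s and two $R$'s; say $R_3\notin C$. Then \row{9}{12} gives $a_1\in C$, so
$K=\{a_1,a_2,a_3\}$. Rows (3) and (6), for $ij=12$ and $21$, give
$c_{12},c_{13},c_{21},c_{23}\in C$. But \row{2}{3} requires a fifth $c$.

\emph{Case (c).} Rows (4) and \row{5}{1} require one codeword in $\{c_{21},R_3\}$, one in
$\{c_{31},R_2\}$ and two in $\{c_{23},c_{32},R_1\}$. So $N^+(e)$ contains at most two. Also,
\row{1}{2} and \row{1}{3} require two $c$'s. If $e\notin C$, then (13) requires two $S$'s, and
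\row{12}{21}, \row{12}{31}, \row{12}{23} require three $R$'s. This makes seven southern
codewords, which is too many.

So $e\in C$, and at most one $S$ is a codeword. By (9), each $\{R_k,d_k\}$ contains a codeword.
This accounts for all six, so $C$ contains no $S$ and neither of $c_{12},c_{13}$. By
\row{10}{21} and \row{10}{31}, the two $c$'s are $c_{23}$ and $c_{32}$. Hence $R_2,R_3\in C$.
The last codeword, $R_1$ or $d_1$, must separate $e$ from $S_1$, so it is $d_1$. This is the
claw code of $d_1$.

\emph{Case (d).} Rows (2), (3) and (6) require two codewords in $\{c_{12},c_{13},R_3\}$, two in
$\{c_{31},c_{32},R_1\}$ and one in $\{c_{21},c_{23}\}$. The sixth lies in $N^+(e)$. So
$R_2\notin C$, and the sixth is $e$ by \row{12}{13} and \row{13}{2}. Now \row{8}{31},
\row{8}{32} and \row{9}{32} force all three of $c_{32},c_{31},R_1$, a contradiction.

\emph{Case (e).} Rows (4) and \row{5}{2} require two codewords in $\{c_{13},c_{31},R_2\}$. Rows
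\row{4}{21}, \row{7}{12} and \row{9}{12} require two in $\{c_{21},R_3,d_3,S_1\}$. Exchanging 1
and 3, two more lie in $\{c_{23},R_1,d_1,S_3\}$. This accounts for all six, so $e\notin C$. By
\row{13}{2} and symmetry we may assume that $S_1\in C$. The other codeword in the second set is
then $c_{21}$. By \row{12}{21} and \row{12}{23}, those in the third set are $d_1$ and $R_1$.
Now \row{6}{12}, \row{10}{32} and \row{12}{13} force all three of $c_{13},c_{31},R_2$, a
contradiction.
\end{proof}

\subsection{Balanced Codes}

\begin{lemma}\label{lem:balanced}
If $C$ is balanced, it is invariant under the antipodal map.
\end{lemma}

\begin{proof}
Put $y(v):=\mathbf 1_C(v)-\mathbf 1_C(\bar v)$, and write $y(X)$ for the sum of $y$ over a set
$X$. Then $y(\Hem(v))=2|C\cap\Hem(v)|-10$, which is zero when $v$ is a hexagon. The set
$\Hem(o)\setminus\Hem(a_1)$ is $\{b_{23},b_{32},Q_2,Q_3\}$, and $\Hem(a_1)\setminus\Hem(o)$ is
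its antipodal image. So $y$ sums to zero on these four nodes. By symmetry,
\begin{equation}\tag{$\ddagger$}\label{eq:edge}
y(h)+y(h')+y(q)+y(q')=0
\end{equation}
whenever $h,h'$ are adjacent hexagons and $q,q'$ are the two pentagons adjacent to exactly one
of them. Let $W$ be the set of pentagons with $y=1$. If $W$ is empty, then $y$ vanishes on all
pentagons, and $y(h')=-y(h)$ for adjacent hexagons. Every hexagon lies on a 5-cycle of
hexagons, so $y=0$, as required.

Suppose instead that $p\in W$, and let $u$ be the sum of $y$ over the pentagons close to $p$.
Sum~\eqref{eq:edge} over the five edges that join a neighbor of $p$ to an outer hexagon of
$\Hem(p)$. For each of them, $q=p$ and $q'$ is the antipode of a different close pentagon. So
$y$ sums to $u-5$ on the ten hexagons of $\Hem(p)$, and $y(\Hem(p))=1+u+(u-5)=2u-4$.

On the other hand, the five sets $I(h)\,\triangle\,I(p)$, for $h$ adjacent to $p$, are distinct
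nonempty subsets of $\Hem(p)\setminus\{p\}$, and no node lies in more than two of them. If
$\Hem(p)\setminus\{p\}$ contains $n$ codewords, then $2n\ge10-n$ by~\eqref{eq:count}, so
$n\ge4$. As $p\in C$, we get $y(\Hem(p))\ge0$, that is, $u\ge2$.

Each other member of $W$ contributes $+1$ to $u$ if it is close to $p$, and $-1$ (through its
antipode) if it is not. So every $p\in W$ is close to at least $(|W|+1)/2$ members of $W$. Two
members that are not close would then have three common neighbors in the icosahedron, which is
impossible. Hence $W$ is a clique with at least three members, and we may assume that
$W=\{P_1,P_2,P_3\}$.

Now~\eqref{eq:edge} reads $y(o)+y(a_i)=y(a_i)+y(b_{ij})=-1$ and $y(b_{ij})+y(b_{ji})=0$. So
$y(o)=y(b_{ij})=0$ and $y(a_i)=-1$. Thus $C$ consists of the three $P$'s, the three $d$'s and
two further antipodal pairs, and it contains no $S$. The two pairs contain at most two $b$'s,
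so by (13) one pair is $\{o,e\}$. The other pair must meet the three disjoint sets in row (1),
which is impossible.
\end{proof}

\begin{lemma}\label{lem:ring}
If $C$ is invariant under the antipodal map, it is a ring code.
\end{lemma}

\begin{proof}
Call the 6 antipodal pairs of pentagons \emph{points}, and the 10 antipodal pairs of hexagons
\emph{blocks}. A block contains a point if they have adjacent representatives. Each block
contains three points, and each point is in five blocks. Any two points have close
representatives, and lie in exactly two blocks, given by the common neighbors of these
representatives. Any two blocks share a point, because every hexagon in $\Hem(o)$ is adjacent
to some $P_k$.

Let $A$ be the set of blocks in $C$, and $n:=|A|$. Exactly $n+1$ points are not in $C$. For
such a point $z$, let its \emph{trace} $\tau(z)$ be the set of blocks of $A$ that contain it.
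The traces are nonempty. They are also distinct, since otherwise two close representatives
would have the same signature. Moreover:
\begin{quote}
\emph{If $z\ne z'$ and $\tau(z)\cup\tau(z')=A$, then both blocks through $z$ and $z'$ are in
$A$. In particular, $|\tau(z)\cap\tau(z')|=2$.}
\end{quote}
To see this, take $Q_1$ and $R_3$ as representatives. The blocks $\{o,e\}$ and $\{a_2,d_2\}$
contain neither point, so they are not in $A$. Then \row{4}{12} and \row{12}{12} give
$c_{12},b_{12}\in C$. We call this the \emph{covering rule}.

\emph{Suppose $n\le3$.} There are $n+1$ distinct nonempty traces, so $n\ge2$. For $n=2$, the
two singletons violate the rule. For $n=3$, the rule allows at most one trace of size two. So
some trace is a singleton, and hence $A$ is not a trace. The four traces are then three
singletons and a pair, which again violates the rule.

\emph{Suppose $n=4$.} There are five traces, and each block of $A$ lies in two or three of
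them. No two traces are complementary, so at most three have size two. Hence $A$ is not a
trace, as the other four would all have size two.

If a trace has size three, then by the rule every trace containing its missing block has size
three. So there are at least three traces of size three, and every smaller trace lies in their
intersection. This allows only four traces in all.

Hence all traces have size at most two. Their total size is at least eight, so they are three
pairs and two singletons, and each block lies in exactly two traces. But three pairwise
intersecting pairs either have a common block or all miss one block of $A$. Both are
impossible.

\emph{So $n=5$,} and all six points have traces. Some two traces cover $A$. Otherwise the five
triples complementary to the blocks of $A$ would partition the 15 edges of $K_6$ into
triangles, although $K_6$ has odd degrees. By the rule, the sizes of these two traces add up to
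seven, so $|\tau(z)|\ge4$ for some $z$.

If $|\tau(z)|=4$, let $g$ be the block through $z$ that is not in $A$, and let $g'$ be the
block of $A$ that misses $z$. They share a point $z'$. Then $\tau(z)\cup\tau(z')=A$, and the
rule gives $g\in A$, a contradiction. So $A$ consists of the five blocks through $z$, and $C$
is a ring code.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:26}]
An unbalanced ICS of cardinality ten is a claw code by Lemma~\ref{lem:claw}. A balanced one is
a ring code by Lemmas~\ref{lem:balanced} and~\ref{lem:ring}. All 26 of these sets are ICSes by
Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved by hand the two results that Latour et al.\ obtained with a solver: ten
satellites are necessary and sufficient in the soccer ball model, and they can be placed in
exactly 26 ways. The lower bound comes from the inequality $9\cdot\frac72<32$ and one local
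configuration. The 26 placements form two orbits under the symmetries of the ball, one for each
antipodal pair of pentagons in the first orbit and one for each hexagon in the second.

The share estimate uses only that degrees are at most six and that adjacent nodes have two
common neighbors. It may therefore help with finer subdivisions of the sphere into pentagons
and hexagons, where isolated hexagonal codewords would need a new treatment.

\end{document}
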